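# Sharp Finite-Sample Guarantees for Dynamic Causal Discovery with Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiu, Kulkarni, and Sastry test whether the state of a dynamical system affects the onset of a rare event by computing a gap $D_N$ between two empirical distribution functions. Their proof gives a null tail bound whose exponent vanishes as the event becomes rarer. For $N$ trajectories in $\mathbb R^n$, and under the same null hypothesis, we prove
$$\mathbb P(D_N>\epsilon)\le C^n(1+N\epsilon^2/n)^{n-1}e^{-\frac25N\epsilon^2},$$
where $C$ is an absolute constant. Neither time-invariance nor a lower bound on the event probability is needed, and the constant $2/5$ is optimal. If the onset is independent of the whole state history, then $2/5$ improves to $2$, and both this constant and the power $n-1$ are optimal. We also show that detecting a population gap $\delta$ with error probability $\alpha$ takes $\Theta((n+\log(1/\alpha))/\delta^2)$ trajectories, however rare the event is. The statistic $D_N$ attains this rate, and no test improves on it.

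## I. INTRODUCTION

Accidents, outages, and other disruptive events are seldom observed at any one time step. To learn whether they depend on the state of a system, one must pool observations across time. Chiu, Kulkarni, and Sastry [1] do so by comparing the states seen just before the first event with the states of all trajectories still at risk at those times.

Pooling is meant to remove the cost of rarity, but the available guarantee does not show that it does. Theorem 1 of [1] bounds the null tail for scalar states by $C_1(\epsilon)e^{-NC_2(\epsilon)}$. If the event probability per step lies in $[p_1,p_2]$, its proof gives at best
$$C_2(\epsilon)=\frac{\epsilon^2}{32T_c^2},\qquad T_c=\left\lceil\frac{\log(\epsilon p_1^2/(16p_2))}{\log(1-p_1)}\right\rceil. \tag{1}$$
The resulting sample size grows faster than $p_1^{-2}\epsilon^{-2}$.

**Main Question (Q):** What is the best tail bound for the pooled statistic that holds at every level of rarity, and can another test use fewer trajectories?

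**Running Example:** As in [1], let each trajectory be one day of flows on a road network, and let the event be an accident. Reading the sensors more often lowers the accident probability per step. The bound based on (1) then asks for more days of data, although the same accidents are observed.

We answer **Q** with three theorems. Theorem 1 gives the null tail with optimal constants in the exponent. Theorem 2 gives concentration under every law, including all alternatives. Theorem 3 gives a matching lower bound for all tests. The main difficulty is that the null hypothesis of [1] constrains only the most recent state, so the statistic need not be a martingale in time. This is why two constants, $2/5$ and $2$, appear.

## II. RELATED WORK

### A. Tests Based on Event Times

The closest work is [1], which introduced the problem and statistic studied here. In survival analysis, this statistic is a supremum of log-rank scores with time-dependent indicator covariates. Related residual processes are studied asymptotically in [2], [3].

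Among finite-sample results, Huang et al. [4, Lemma 3.3] bound the tail of the maximum of $m$ Cox scores, with covariates in $[0,1]$, by $2me^{-N\epsilon^2/2}$. Their argument needs a finite family and a hazard specified given the whole past. Lin and Lv [5] obtain concentration for related scores using covariate paths of bounded variation on a fixed time interval. We treat all thresholds at once, allow arbitrary paths, and do not require a martingale structure. We know of no earlier sharp bound in this setting.

### B. Uniform Deviation Inequalities

For i.i.d. data, Massart [6] proved the sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Adler and Brown [7] found the order of the limiting tail in higher dimensions, and Talagrand [8] proved finite-sample bounds with exponent $2$ for VC classes. These results do not apply to our statistic, whose centering is estimated from overlapping sets of trajectories. Nor is there a general martingale substitute, since half-lines fail the uniform martingale law of large numbers [9].

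### C. Methods of Proof

We follow Talagrand's plan of partitioning the index set and controlling each cell [8]. Recovering the factor lost by a Chernoff bound through a change of measure is classical; see [10]. Our boxes adapt the coordinatewise construction of Gnewuch [11]. Conditional centering under a Gibbs measure is in the spirit of Chatterjee [12]. The passage from convex comparison to tail bounds appears in [13], and the lower bound uses the second-moment method [14] with a planted partition, as in [15]. The new ingredients are Lemmas 1 and 2, which give a sharp exponential moment without a martingale and control the statistic after exponential tilting.

## III. PRELIMINARIES

Let $X_t\in\mathbb R^n$ and $A_t\in\{0,1\}$ be arbitrary random processes. We assume only that $T:=\min\{t\ge1:A_t=1\}$ is almost surely finite. Write
$$\pi_t=\mathbb P(T=t),\qquad G_t=\mathbb P(T\ge t),\qquad \gamma_t=\pi_t/G_t.$$
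Let $F_t$ be the law of $X_{t-1}$ given $T\ge t$. Conditional statements are made only when the conditioning event has positive probability.

Let $O_x=\{z:z\preceq x\}$, where $\preceq$ is the componentwise order. We identify a measure $\mu$ with its distribution function $\mu(x)=\mu(O_x)$, and write $\|\cdot\|$ for the supremum over $x$. The two distributions compared in [1] are
$$b_1(x)=\mathbb P(X_{T-1}\preceq x),\qquad b_2(x)=\sum_t\pi_tF_t(x).$$

**Definition 1.** The two null hypotheses are that, for every $t\ge1$, almost surely,
$$H_0:\quad \mathbb P(A_t=1\mid X_{t-1},\,T\ge t)=\gamma_t,$$
$$H_0^*:\quad \mathbb P(A_t=1\mid X_0,\dots,X_{t-1},\,T\ge t)=\gamma_t.$$

Since orthants determine measures, $H_0$ is the null hypothesis of [1]. Clearly $H_0^*$ implies $H_0$. A finite horizon $T_h$ is covered by replacing $T$ with $\min(T,T_h+1)$, which preserves both hypotheses.

**Running Example:** Under $H_0$, the current flow says nothing about an imminent accident, although a sudden change in flow might. Under $H_0^*$, the entire flow record says nothing. The null simulations in [1] satisfy $H_0^*$.

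**Proposition 1.** Under $H_0$, the state $X_{t-1}$ has law $F_t$ both given $T=t$ and given $T>t$. In particular, $b_1=b_2$. Under $H_0^*$, for $s\le t$, the vector $(X_0,\dots,X_{s-1})$ has the same law given $T=t$ as given $T\ge s$.

*Proof.* See Appendix A.

## IV. METHODS

### A. Main Algorithm

The data are $N$ i.i.d. trajectories with first event times $T^1,\dots,T^N$. Steps 1–3 below are the algorithm of [1], with states indexed as in the definition of $b_2$. Step 4 adds a threshold.

> **Algorithm 1: Hypothesis Testing with a Rarity-Free Threshold.**
>
> 1. Set $d_t=\#\{i:T^i=t\}$ and $r_t=\#\{i:T^i\ge t\}$. Let $\hat F_t$ be the empirical law of the states $X^i_{t-1}$ with $T^i\ge t$.
> 2. Let $\hat b_1$ be the empirical law of the states $X^i_{T^i-1}$, and set $\hat b_2=N^{-1}\sum_td_t\hat F_t$.
> 3. Compute $D_N=\|\hat b_1-\hat b_2\|$.
> 4. Reject if $\sqrt N D_N>4K\sqrt n+2+\sqrt{8\log(e/\alpha)}$. For $n=1$, use the threshold $\sqrt{8\log(15/\alpha)}$ instead.

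Here $K$ is an absolute constant such that the empirical law $\hat F$ of $m$ i.i.d. points with any law $F$ on $\mathbb R^n$ satisfies
$$\mathbb E\|\hat F-F\|\le K\sqrt{n/m}. \tag{2}$$
Such a constant exists by [16, Theorem 8.3.23], because orthants have VC dimension $n$.

### B. Theoretical Guarantees

**Theorem 1 (Sharp Null Tails at Every Level of Rarity).** There is an absolute constant $C$ such that the following hold for all $n,N\ge1$ and $\epsilon>0$.

1. Under $H_0$,
$$\mathbb P(D_N>\epsilon)\le C^n\Big(1+\frac{N\epsilon^2}{n}\Big)^{n-1}e^{-\frac25N\epsilon^2}.$$
2. Under $H_0^*$,
$$\mathbb P(D_N>\epsilon)\le C^n\Big(1+\frac{N\epsilon^2}{n}\Big)^{n-1}e^{-2N\epsilon^2}.$$

In particular, for $n=1$ the bounds are $Ce^{-\frac25N\epsilon^2}$ and $Ce^{-2N\epsilon^2}$.

*Proof.* See Appendix B.

We do not compute $C$. The next result has a smaller exponent, but it is fully explicit for $n=1$ and needs no null hypothesis.

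**Theorem 2 (Concentration under Every Law).** Let $E_N=\|(\hat b_1-\hat b_2)-(b_1-b_2)\|$. For all $N\ge1$ and $\epsilon>0$:

1. If $n=1$, then $\mathbb P(E_N>\epsilon)\le15e^{-N\epsilon^2/8}$.
2. For every $n$, $\ \mathbb P\big(E_N>(4K\sqrt n+2)/\sqrt N+\epsilon\big)\le e^{1-N\epsilon^2/8}$.

*Proof.* See Appendix B.

**Remark 1.** By Theorem 2, Algorithm 1 has level $\alpha$ whenever $b_1=b_2$. Since $D_N\ge\|b_1-b_2\|-E_N$, it has power at least $1-\alpha$ whenever $\|b_1-b_2\|\ge\delta$ and $N\ge C(n+\log(1/\alpha))/\delta^2$, for an absolute constant $C$.

## V. RESULTS

We now show in what sense these guarantees are optimal. The systems used in Sections V-A and V-B have $\mathbb P(A_t=1)=p$ for all $t$, and they satisfy the dynamics and time-invariance assumptions of [1].

### A. Extremal Systems

**Proposition 2.** Take $p=N^{-3}$ and let $N\to\infty$.

1. There are scalar systems satisfying $H_0$ for which $\sqrt ND_N$ converges in law to $|\mathcal N(0,5/4)|$.
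2. For each $n$, there are systems satisfying $H_0^*$ and a constant $c_n>0$ such that, for all large $\lambda$,
$$\liminf_N\mathbb P(\sqrt ND_N>\lambda)\ge c_n\lambda^{2(n-1)}e^{-2\lambda^2}.$$

*Proof.* See Appendix C.

Thus neither $2/5$ nor $2$ can be increased in Theorem 1, even if any polynomial in $N\epsilon^2$ is allowed as a prefactor. The power $n-1$ in part 2 cannot be decreased.

### B. A Lower Bound for Every Test

**Theorem 3 (Optimal Sample Complexity).** There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, $p\in(0,1/2]$, $\delta\in(0,1/8]$, and $\alpha\in(0,1/4]$. Among systems with event probability $p$, suppose a test has level $\alpha$ under $H_0^*$ and power at least $1-\alpha$ whenever $\|b_1-b_2\|\ge\delta$. Then
$$N\ge c\,\frac{n+\log(1/\alpha)}{\delta^2}.$$

*Proof.* See Appendix C.

**Remark 2.** The multivariate bound in [1] has the form $[C_3(\epsilon)(N+1)n+C_4(\epsilon)]e^{-NC_5(\epsilon)}$. Its constants cannot all be independent of $n$. Take $n=N^3$, i.i.d. states uniform on the standard basis vectors, and independent i.i.d. events with $p=1/2$. With probability tending to one, all states seen before the first events are distinct. At $x=\sum_iX^i_{T^i-1}$ we then have $\hat b_1(x)=1$, whereas $\hat b_2(x)=\sum_t(d_t/N)(d_t/r_t)\to1/2$ in probability. Hence $\mathbb P(D_N>1/4)\to1$.

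### C. The Single-Link Traffic Network

Take $n=1$ and $p_1=0.01$, as in the simulations of [1], and let $\epsilon=0.1$. Then $T_c\ge964$. The proof in [1] contains the term $2T_c\exp(-N\epsilon^2/(32T_c^2))$, which exceeds $0.05$ unless $N>3\times10^{10}$. Theorem 2 gives the tail bound $0.05$ with $N=4600$, for every event probability.

## VI. CONCLUSION AND FUTURE WORK

Pooling first events removes the dependence of the number of trajectories on rarity. The statistic of [1] has optimal sample complexity, and its best uniform null exponent is $2/5$ under $H_0$ and $2$ under $H_0^*$.

Two questions remain open here. We do not know whether Massart's prefactor $2$ is valid under $H_0^*$ when $n=1$. We also do not claim that the polynomial prefactor is optimal under $H_0$ alone.

## APPENDIX

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\mathbf T=(T^1,\dots,T^N)$.

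### A. Preliminaries

**Proof of Proposition 1.** Under $H_0$, the variables $A_t$ and $X_{t-1}$ are independent given $T\ge t$. This gives the first claim, and averaging over $T$ gives $b_1=b_2$. Under $H_0^*$, successive conditioning gives
$$\mathbb P(T=t\mid X_0,\dots,X_{s-1},T\ge s)=\gamma_t\prod_{a=s}^{t-1}(1-\gamma_a).$$
The right side is deterministic, which proves the last claim. ∎

### B. Methods

#### 1) Setup for Theorem 1

Put $v=5$ in part 1 and $v=1$ in part 2, and define
$$\lambda=\sqrt N\epsilon,\qquad\theta=4\epsilon/v,\qquad M=N/n,\qquad L=\log(1+M).$$
We may assume $\epsilon\le1$. We may also assume $\lambda^2\ge M_0n$ for a large absolute constant $M_0$, since otherwise the theorem holds with $C=e^{2M_0}$. Thus $M\ge M_0$ and $\theta\le4$.

For $s\le t$, let $F_{s,t}$ be the law of $X_{s-1}$ given $T=t$. By Proposition 1, $F_{t,t}=F_t$, and $F_{s,t}\ll F_s\ll b_1$ whenever $\pi_s>0$.

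We may assume that the states lie in $[0,1]^n$ and that $b_1$ has uniform marginals. To see this, let $P_i$ be the $i$th marginal distribution function of $b_1$. Replace each coordinate $z_i$ of each state by an independent uniform draw $\tilde z_i$ from $[P_i(z_i-),P_i(z_i)]$. Under $b_1$, the variable $\tilde z_i$ is uniform and $z_i=P_i^{-1}(\tilde z_i)$ almost surely [17]. By absolute continuity, every state entering $D_N$ almost surely satisfies $z_i\le x_i\iff\tilde z_i\le P_i(x_i)$ for all $x_i$. The replacement therefore cannot decrease $D_N$, and it preserves both hypotheses.

It is convenient to add $n$ to the denominators of the statistic. Define
$$h_t=\frac{d_t}{r_t+n},\qquad k_t=\frac{r_{t+1}}{r_t+n},\qquad\Lambda_t=\sum_{s\le t}h_s,$$
so that $d_tk_t=r_{t+1}h_t$ and $h_t+k_t\le1$. For bounded measurable $f$, set
$$S(f)=\sum_{i,j:\,T^i<T^j}\frac{f(X^i_{T^i-1})-f(X^j_{T^i-1})}{r_{T^i}+n}. \tag{3}$$
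Grouping terms by trajectory gives
$$S(f)=\sum_jS_j(f),\qquad S_j(f)=k_{T^j}f(X^j_{T^j-1})-\sum_{s<T^j}h_sf(X^j_{s-1}).$$
The $S_j(f)$ are independent given $\mathbf T$. We write $S(B)$ for $S(\mathbf 1_B)$, and note that $S(B^c)=-S(B)$.

For every nonincreasing function $\phi$,
$$\sum_td_t\phi(r_t)\le\sum_{m=1}^N\phi(m). \tag{4}$$
Also, $h_s\le\log(r_s/r_{s+1})$. Together with $\int_0^1\log^a(1/z)\,dz=a!$, these facts give
$$\Lambda_\infty\le L,\qquad\Lambda_{t-1}\le\log\frac N{r_t},\qquad\sum_td_t\Lambda_{t-1}^a\le a!\,N\quad(a=1,2,3). \tag{5}$$

Without the added $n$, formula (3) with $f=\mathbf 1_{O_x}$ equals $N(\hat b_1-\hat b_2)(x)$, because tied pairs cancel. Hence
$$|N(\hat b_1-\hat b_2)(x)-S(O_x)|\le n\Lambda_\infty\le nL. \tag{6}$$
Finally, $S$ is a difference of two positive measures, the first of which is at most $N\hat b_1$. Thus, for $B'\subseteq B$,
$$S(B')\le N\hat b_1(B),\qquad|S(B')|\le N\hat b_1(B)+|S(B)|. \tag{7}$$

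#### 2) A sharp exponential moment

For a Borel set $B$, write $g_{s,t}=F_{s,t}(B)$ and
$$V(B)=\sum_td_t\Big[(g_{t,t}-\tfrac12)^2+\sum_{s<t}h_s(g_{s,t}-\tfrac12)^2\Big].$$

**Lemma 1.** There is an absolute constant $c_1>0$ such that, for every Borel set $B$,
$$\mathbb E\,e^{\theta S(B)+c_1\theta^2V(B)}\le e^{vN\theta^2/8-c_1N\theta^4}, \tag{8}$$
$$\mathbb E\,e^{\theta\,\mathbb E[S(B)\mid\mathbf T]}\le e^{3vN\theta^2/40}. \tag{9}$$

*Proof.* **Step 1: Factorization.** Fix a possible value $\mathbf t$ of $\mathbf T$. This fixes $d_t,r_t,h_t,k_t$. On one generic trajectory, let $Y_t=\mathbf 1_B(X_{t-1})$ and $a_t=\sum_{s\le t}h_sY_s$. For $t\le\max_jt_j$, define
$$z_t=\mathbb E[e^{-\theta a_{t-1}};T=t],\qquad z'_t=\mathbb E[e^{-\theta a_{t-1}};T>t],\qquad q_t=\frac{z_t}{z_t+z'_t},$$
$$\mu_t=\mathbb E[Y_te^{-\theta a_{t-1}};T=t]/z_t,\qquad\mu'_t=\mathbb E[Y_te^{-\theta a_{t-1}};T>t]/z'_t.$$
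If one of $z_t,z'_t$ is zero, set the undefined mean equal to the other mean.

Let $\varphi(\mu,y)=1-\mu+\mu e^y$. Then $z_1+z_1'=1$ and $z_{t+1}+z'_{t+1}=z'_t\varphi(\mu'_t,-\theta h_t)$. By induction,
$$\mathbb E[e^{\theta(k_tY_t-a_{t-1})};T=t]=q_t\varphi(\mu_t,\theta k_t)\prod_{s<t}(1-q_s)\varphi(\mu'_s,-\theta h_s).$$
Multiplying over the $N$ trajectories gives
$$\mathbb E[e^{\theta S(B)};\mathbf T=\mathbf t]=q(\mathbf t)\exp\Big(\sum_t\Gamma_t\Big), \tag{10}$$
where
$$q(\mathbf t)=\prod_tq_t^{d_t}(1-q_t)^{r_{t+1}},\qquad\Gamma_t=d_t\log\varphi(\mu_t,\theta k_t)+r_{t+1}\log\varphi(\mu'_t,-\theta h_t).$$

The number $q_t$ depends on $\mathbf t$ only through $d_1,\dots,d_{t-1}$. Hence $q(\mathbf t)$ is the probability of obtaining the removal times $\mathbf t$ when, at each step $t$, every remaining index is removed independently with probability $q_t$. In particular, $\sum_{\mathbf t}q(\mathbf t)\le1$. It remains to bound $\sum_t\Gamma_t$ for each $\mathbf t$. Times with $d_t=0$ contribute nothing.

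**Step 2: One time step.** Let $\ell=\log(\mu/(1-\mu))\in[-\infty,\infty]$. Taylor's formula gives
$$\log\varphi(\mu,y)=\mu y+\frac{y^2}8-\frac14\int_0^y(y-\tau)\tanh^2\Big(\frac{\ell+\tau}2\Big)d\tau.$$
The subtracted term is nonnegative for all real $y$. For $0\le y\le4$, it is at least $c_0y^2[(\mu-\frac12)^2+y^2]$, where $c_0>0$ is absolute. This is immediate if $|\ell|>8$. If $|\ell|\le8$, then $\tanh^2((\ell+\tau)/2)\ge c(\ell+\tau)^2$, and
$$\int_0^y(y-\tau)(\ell+\tau)^2d\tau=y^2\Big(\frac{\ell^2}2+\frac{\ell y}3+\frac{y^2}{12}\Big)\ge cy^2(\ell^2+y^2).$$
The claim follows because $|\mu-\frac12|\le|\ell|/4$.

We may take $c_0\le1/544$. Since $d_tk_t^2+r_{t+1}h_t^2\le d_tk_t$, we obtain
$$\Gamma_t\le d_t\Big\{\theta|\mu_t-\mu'_t|+\frac{\theta^2k_t}8-c_0\theta^2k_t^4\big[(\mu_t-\tfrac12)^2+\theta^2\big]\Big\}.$$
The square bracket is at most $17$, so the right side is nondecreasing in $k_t\in[0,1]$. Therefore
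$$\Gamma_t\le d_t\Big\{\theta|\mu_t-\mu'_t|+\frac{\theta^2}8-c_0\theta^2(\mu_t-\tfrac12)^2-c_0\theta^4\Big\}. \tag{11}$$

**Step 3: Comparing the means.** For $0\le\tau\le\theta$ and $s\le t$, let $g_{s,t}(\tau)$ be the mean of $Y_s$ under the law given $T=t$, reweighted in proportion to $e^{-\tau a_{t-1}}$. Thus $g_{s,t}(0)=g_{s,t}$ and $g_{t,t}(\theta)=\mu_t$. Its derivative is $-\operatorname{Cov}_\tau(Y_s,a_{t-1})$, which has absolute value at most $\Lambda_{t-1}/4$. With $\beta=c_0/2$, it follows that
$$(g_{s,t}(\tau)-\tfrac12)^2\ge\beta(g_{s,t}-\tfrac12)^2-\beta\theta^2\Lambda_{t-1}^2/8. \tag{12}$$

The covariance of a Bernoulli variable of mean $g$ with any $[0,1]$-valued variable is at most $g(1-g)$ in absolute value. Hence
$$|\mu_t-g_{t,t}|\le\int_0^\theta\sum_{s<t}h_s\big[\tfrac14-(g_{s,t}(\tau)-\tfrac12)^2\big]d\tau.$$
By $H_0$, the mean of $Y_t$ given $T>t$ is also $g_{t,t}$. The same derivative bound therefore gives $|\mu'_t-g_{t,t}|\le\theta\Lambda_{t-1}/4$ when $z'_t>0$. Combining these estimates with (12),
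$$|\mu_t-\mu'_t|\le\frac{\theta\Lambda_{t-1}}2-\beta\theta\sum_{s<t}h_s(g_{s,t}-\tfrac12)^2+\frac{\beta\theta^3\Lambda_{t-1}^3}8. \tag{13}$$
This also holds when $z_t'=0$, since the left side is then zero and the right side is at least $|\mu_t-g_{t,t}|$.

**Step 4: Summation.** Insert (13), and (12) with $s=t$ and $\tau=\theta$, into (11). By (5), the leading terms satisfy
$$\sum_td_t\Big(\frac{\theta^2}8+\frac{\theta^2\Lambda_{t-1}}2\Big)\le\frac{5N\theta^2}8,$$
and the positive fourth-order terms total at most $\beta N\theta^4(6+2)/8$. Thus
$$\sum_t\Gamma_t\le\frac{5N\theta^2}8-c_0\beta\theta^2V(B)-\beta N\theta^4.$$
With (10), this proves (8) for $v=5$.

Under $H_0^*$, Proposition 1 gives $\mu_t=\mu'_t$ and $g_{s,t}=F_s(B)$. Since $r_{s+1}h_s\le d_s$, we have $V(B)\le2\sum_td_t(g_{t,t}-\frac12)^2$. Now (10)–(12) prove (8) for $v=1$. In both cases one can take $c_1=c_0\beta/2$.

**Step 5: Proof of (9).** Under $H_0^*$, we have $\mathbb E[S(B)\mid\mathbf T]=\sum_t(d_tk_t-r_{t+1}h_t)F_t(B)=0$.

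Under $H_0$, modify each trajectory by redrawing $X_{T-1}$ from $F_T$, independently of everything else given $T$. This leaves all the $F_{s,t}$ unchanged, so it preserves $H_0$ and $\mathbb E[S(B)\mid\mathbf T]$. For the modified law, $\mu_t=g_{t,t}$, and hence $|\mu_t-\mu_t'|\le\theta\Lambda_{t-1}/4$. By (5), (10), and (11), its exponential moment is at most $e^{3N\theta^2/8}$. Conditional Jensen's inequality gives (9). ∎

#### 3) The statistic after tilting

Define
$$w_{t,t}=\pi_t,\qquad w_{s,t}=\frac{N\pi_s\pi_t}{NG_s+n}\quad(s<t),\qquad\nu=\frac1\Omega\sum_{s\le t}w_{s,t}G_t^{-1/4}F_{s,t},$$
where $\Omega$ makes $\nu$ a probability measure. Since $\sum_{s<t}\gamma_s\le\log(1/G_t)$,
$$1\le\Omega\le\sum_{s\le t}w_{s,t}G_t^{-1/2}\le\int_0^1z^{-1/2}\Big(1+\log\frac1z\Big)dz=6. \tag{14}$$
Thus $b_1\le6\nu$. Also $\nu\ll b_1$, so $\nu$ has atomless marginals.

Let $Q_f$ be the law of the dataset with density proportional to $e^{S(f)}$ with respect to $\mathbb P$.

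**Lemma 2.** Suppose $\omega:=\sup f-\inf f$ satisfies $\omega(1+2L)\le1/8$, and write $Q=Q_f$. For every Borel set $B$:

(a) $|\mathbb E_QS(B)|\le C\omega N\nu(B)$;

(b) $\mathbb E_QV(B)\ge cN(\nu(B)-\frac12)^2$;

(c) $\mathbb E_Qe^{\kappa N\hat b_1(B)}\le e^{C\kappa N\nu(B)}$ for $0\le\kappa\le1$.

*Proof.* Let $S^{-j}(f)$ be (3) computed without trajectory $j$, and put $\Delta_j=S(f)-S^{-j}(f)$. Pairs with first index $j$ contribute at most $\omega$ to $|\Delta_j|$. Pairs with second index $j$ contribute at most $\omega\Lambda_{T^j}$. For each $i\ne j$ with $T^i\le T^j$, the change of denominator in the remaining pairs with first index $i$ contributes at most $\omega/(r_{T^i}+n)$. Hence
$$|\Delta_j|\le\omega(1+2\Lambda_{T^j})\le1/8. \tag{15}$$
Replacing two trajectories therefore changes $S(f)$ by at most $1/2$. This gives the following property.

**(D)** Under $Q$, the conditional law of any one or two trajectories, given the others, has density in $[1/2,2]$ with respect to their law under $\mathbb P$.

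Successive conditioning and (D) give $\mathbb E_Qe^{\kappa N\hat b_1(B)}\le(1+2b_1(B)(e^\kappa-1))^N$, which proves (c).

Let $r'_t=\#\{i\ge3:T^i\ge t\}$. By (D), its $Q$-mean is at most $2NG_t$, and it stochastically dominates $\mathrm{Bin}(N-2,G_t/2)$. For $Y\sim\mathrm{Bin}(m,q)$, direct summation gives
$$\mathbb E\frac1{Y+1}\le\frac1{(m+1)q},\qquad\mathbb E\frac1{(Y+1)(Y+2)}\le\frac1{(m+1)(m+2)q^2}.$$
Consequently, with $J_t=(N/(r'_t+1))^{1/4}$,
$$\mathbb E_QJ_t^2\le CG_t^{-1/2},\qquad\mathbb E_Q(r'_s+2+n)^{-2}\le C(NG_s+n)^{-2}. \tag{16}$$
The second estimate also uses the trivial bound $n^{-2}$.

For (b), property (D) gives $\mathbb E_Qd_t\ge N\pi_t/2$. For $s<t$, exchangeability, (D), and Jensen's inequality give
$$\mathbb E_Q[d_th_s]\ge\tfrac12N(N-1)\pi_s\pi_t\,\mathbb E_Q\frac1{r'_s+2+n}\ge cNw_{s,t}.$$
Thus $\mathbb E_QV(B)\ge cN\sum_{s\le t}w_{s,t}(g_{s,t}-\frac12)^2$. By Cauchy–Schwarz and (14), the last sum is at least $(\nu(B)-\frac12)^2/6$.

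For (a), put $U^j_t=\mathbf 1_B(X^j_{t-1})-F_t(B)$. Since $d_tk_t=r_{t+1}h_t$,
$$S(B)=\sum_j\xi_j,\qquad\xi_j=\sum_tU^j_t\big(k_t\mathbf 1\{T^j=t\}-h_t\mathbf 1\{T^j>t\}\big).$$
On $\{T^j=t\}$, the coefficient $k_t$ equals a function of the other trajectories. The same holds for $h_t$ on $\{T^j>t\}$. By Proposition 1, $\xi_j$ therefore has $\mathbb P$-mean zero given the other trajectories. It follows that $\mathbb E_Q[e^{-\Delta_j}\xi_j]=0$. By (15) and exchangeability,
$$|\mathbb E_QS(B)|=N\big|\mathbb E_Q[(1-e^{-\Delta_2})\xi_2]\big|\le2\omega N\,\mathbb E_Q[(1+2\Lambda_{T^2})|\xi_2|].$$

On $\{T^2=t\}$, inequality (5) gives $1+2\Lambda_t\le3+2\log(N/r_t)\le CJ_t$. Moreover,
$$|\xi_2|\le|U^2_{T^2}|+\sum_{i:\,T^i<T^2}\frac{|U^2_{T^i}|}{r_{T^i}+n}.$$
By exchangeability it suffices to consider $i=1$. Applying (D) to trajectories $1$ and $2$, and then Cauchy–Schwarz and (16), we obtain
$$\begin{aligned}
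\mathbb E_Q[(1+2\Lambda_{T^2})|\xi_2|]
&\le C\sum_t\pi_tg_{t,t}\mathbb E_QJ_t+CN\sum_{s<t}\pi_s\pi_t(g_{s,t}+g_{s,s})\,\mathbb E_Q\frac{J_t}{r'_s+2+n}\\
&\le C\sum_{s\le t}w_{s,t}G_t^{-1/4}(g_{s,t}+g_{s,s}).
\end{aligned}$$
Finally,
$$\sum_{t>s}w_{s,t}G_t^{-1/4}\le\gamma_s\int_0^{G_s}z^{-1/4}dz=\tfrac43w_{s,s}G_s^{-1/4}.$$
The preceding bound is therefore at most $C\nu(B)$, which proves (a). ∎

#### 4) Boxes and local fluctuations

**Lemma 3.** Let $\mu$ be a probability measure on $[0,1]^n$ with atomless marginals, and let $m\ge1$ be an integer. The cube is covered by boxes $[l,u]$, indexed by the vectors $\mathbf j\in\mathbb Z_{\ge0}^n$ with $|\mathbf j|:=\sum_ij_i<m$, such that
$$\mu(O_u\setminus O_l)\le n/m,\qquad\mu(O_u)=1-|\mathbf j|/m.$$
There are at most $(e(1+m/n))^n$ boxes. At most $C^n(1+m/n)^{n-1}$ of them have any given value of $|\mathbf j|$.

*Proof.* Suppose the first $i-1$ sides have been chosen so that $B_i=\{z:z_a\le u_a\text{ for }a<i\}$ has mass $1-J/m$, where $J=\sum_{a<i}j_a$. Cut the $i$th coordinate into $m-J$ consecutive intervals, each carrying mass $1/m$ within $B_i$. Number them $0,\dots,m-J-1$ from the right, and let $[l_i,u_i]$ be interval number $j_i$. Then $B_{i+1}$ has mass $1-(J+j_i)/m$, so the construction continues.

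The resulting boxes cover the cube. The set $O_u\setminus O_l$ lies in the union of the $n$ sets $B_i\cap\{l_i<z_i\le u_i\}$, each of mass $1/m$. The two counts are at most $\binom{m+n}n$ and $\binom{m+n-1}{n-1}$. ∎

In Lemmas 4 and 5, assume $\epsilon\le M^{-1/6}$. Put $\eta=n/\lambda^2$, and fix a box $[l,u]$ for which $R=O_u\setminus O_l$ has $\nu(R)\le\eta$. Define
$$Z=\sup_{y\in[l,u]}|S(O_y)-S(O_l)|.$$
By right-continuity, this is a supremum over a fixed countable set. Fix also a Borel set $B$, and let $Q=Q_{\theta\mathbf 1_B}$.

**Lemma 4.** $\mathbb E_Qe^{3\theta Z}\le e^{Cn}$.

*Proof.* If $\nu(R)=0$, then $Z=0$ almost surely. Otherwise, choose $I\ge1$ with $2^{-I}\le\theta<2^{1-I}$, and set $\kappa_i=100\cdot2^{i/4}\theta$ for $1\le i\le I$. Since $\kappa_I\le120\theta^{3/4}\le CM^{-1/8}$, taking $M_0$ large ensures
$$(\theta+\kappa_I)(1+2L)\le1/8. \tag{17}$$
For any Borel set $B'$ and $\theta\le|\kappa|\le\kappa_I$, Lemma 2(a) now gives
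$$\log\mathbb E_Qe^{\kappa S(B')}=\int_0^\kappa\mathbb E_{Q_{\theta\mathbf 1_B+\tau\mathbf 1_{B'}}}S(B')\,d\tau\le C\kappa^2N\nu(B'). \tag{18}$$

For each $1\le i\le I$, apply Lemma 3 to $\nu(\cdot\mid R)$ with $m=n2^i$. Given $y\in[l,u]$, choose a box $[l^i,u^i]$ at level $i$ that contains $y$. Set $R_i=R\cap O_{l^i}$ and $R_0=\emptyset$. Each $R_i$ is a subset of $R\cap O_y$ that omits $\nu$-mass at most $2^{-i}\eta$.

Let $\mathcal B_i$ consist of the sets
$$R_i\setminus R_{i-1},\qquad R_{i-1}\setminus R_i,\qquad(R\cap O_{u^i})\setminus R_i$$
as $y$ varies. This deterministic family has at most $e^{Cni}$ members, each of $\nu$-mass at most $2^{1-i}\eta$. Telescoping, and using (7) for the remainder, gives
$$Z\le3\sum_{i=1}^I\max_{B'\in\mathcal B_i}|S(B')|+\max_{B'\in\mathcal B_I}N\hat b_1(B').$$

We have $\sum_i9\theta/\kappa_i+9\theta/\kappa_I<1$. Apply Hölder's inequality with these weights, and bound each maximum of exponentials by their sum. By (18) and Lemma 2(c),
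$$\log\mathbb E_Qe^{3\theta Z}\le C\sum_{i=1}^I2^{-i/4}\big(ni+\kappa_i^2N2^{-i}\eta\big)+C2^{-I/4}\big(nI+\kappa_IN2^{-I}\eta\big).$$
This is at most $Cn$, because $N\eta\theta^2\le16n$ and $2^{-I}\le\theta$. ∎

**Lemma 5.** For every real $b$,
$$\mathbb P(S(B)+Z>b)\le\frac{e^{Cn}}\lambda\exp\Big(-\theta b+\frac{vN\theta^2}8-c\lambda^2(\nu(B)-\tfrac12)^2\Big).$$

*Proof.* Write $S=S(B)$ and $\Phi=\mathbb Ee^{\theta S}$. The left side of (8) equals $\Phi\,\mathbb E_Qe^{c_1\theta^2V(B)}$. Jensen's inequality and Lemma 2(b) give
$$\Phi\le\exp\big(vN\theta^2/8-c\lambda^2(\nu(B)-\tfrac12)^2\big). \tag{19}$$
Each $S_j(B)$ lies in $[-L,1]$, and $\theta(1+L)\le1/8$ by (17). Let $\sigma_j^2=\operatorname{Var}_{\mathbb P}(S_j(B)\mid\mathbf T)$ and $\mathcal E=\{\sum_j\sigma_j^2\ge N/40\}$.

**Small conditional variance.** Conditional independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
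$$\mathbb E[e^{\theta S}\mid\mathbf T]\le\exp\Big(\theta\,\mathbb E[S\mid\mathbf T]+\theta^2\sum_j\sigma_j^2\Big).$$
By (9), $\mathbb E[e^{\theta S};\mathcal E^c]\le e^{vN\theta^2/10}$. Markov's inequality, Cauchy–Schwarz, and Lemma 4 then yield
$$\begin{aligned}
\mathbb P(S+Z>b,\mathcal E^c)&\le e^{-\theta b}\,\mathbb E[e^{\theta S};\mathcal E^c]^{1/2}\big(\Phi\,\mathbb E_Qe^{2\theta Z}\big)^{1/2}\\
&\le\exp\big(Cn-\theta b+vN\theta^2/8-vN\theta^2/80\big).
\end{aligned}$$
Since $vN\theta^2/80\ge\lambda^2/25$, this is within the claimed bound.

**Large conditional variance.** For $M_0$ large, $\sigma_j^2\le(1+L)^2\le N/120$. On $\mathcal E$, we can therefore split the indices, as a function of $\mathbf T$, into two groups whose variances each sum to at least $N/120$. Off $\mathcal E$, use any fixed split.

Let $\mathcal F_0=\sigma(\mathbf T)$. For $a=1,2$, let $\mathcal F_a$ be generated by $\mathbf T$ and the trajectories in group $a$. Put $Z_a=\mathbb E_Q[Z\mid\mathcal F_a]$ for $a=0,1,2$.

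Under $Q$, the trajectories remain independent given $\mathbf T$, because the tilt factorizes. Each increment $Y=S(O_y)-S(O_l)$ is a sum over trajectories, so
$$Y=\mathbb E_Q[Y\mid\mathcal F_1]+\mathbb E_Q[Y\mid\mathcal F_2]-\mathbb E_Q[Y\mid\mathcal F_0].$$
Hence $Z\le Z_0+Z_1+Z_2$.

Given $\mathbf T$, the tilted law of each trajectory has density at least $1/2$ with respect to its untilted law. So the conditional $Q$-variance of $S_j(B)$ is at least $\sigma_j^2/2$. On $\mathcal E$, given any $\mathcal F_a$, the variable $S$ is thus a constant plus a sum of independent terms. These terms have total variance at least $N/240$, and each has range at most $1/\theta$.

The Berry–Esseen theorem bounds the Kolmogorov distance from this sum to the matching normal law by $C/(\theta\sqrt N)$. Every interval of length $1/\theta$ therefore has conditional probability at most $C/\lambda$. Summing over consecutive intervals, we obtain on $\mathcal E$
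$$\mathbb E_Q\big[e^{-\theta S}\mathbf 1\{S>b-3Z_a\}\mid\mathcal F_a\big]\le\frac C\lambda e^{-\theta b+3\theta Z_a}.$$
If $S+Z>b$, then $S>b-3Z_a$ for some $a$. Changing measure and using conditional Jensen's inequality gives
$$\mathbb P(S+Z>b,\mathcal E)\le\frac C\lambda\Phi e^{-\theta b}\,\mathbb E_Qe^{3\theta Z}.$$
Lemma 4 and (19) complete the proof. ∎

#### 5) Proof of Theorem 1

Put $b=N\epsilon-nL$. By (6), the event $D_N>\epsilon$ implies $\sup_y|S(O_y)|>b$. Also,
$$-\theta b+vN\theta^2/8=-2\lambda^2/v+\theta nL.$$

**Case 1: $\epsilon\le M^{-1/6}$.** Apply Lemma 3 to $\nu$ with $m=\lceil\lambda^2\rceil$. Each box has $\nu(O_u\setminus O_l)\le n/m\le\eta$. Since $\lambda^2(n/m)^2\le n$, it also satisfies
$$\lambda^2(\nu(O_l)-\tfrac12)^2\ge\tfrac12\lambda^2(|\mathbf j|/m-\tfrac12)^2-n.$$
Apply Lemma 5 to each box, once with $B=O_l$ and once with $B=O_l^c$. Since $\theta L\le1$, a union bound gives
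$$\mathbb P(D_N>\epsilon)\le\frac{e^{Cn}}\lambda\Big(1+\frac mn\Big)^{n-1}e^{-2\lambda^2/v}\sum_{s=0}^{m-1}e^{-c\lambda^2(s/m-1/2)^2}.$$
The last sum is at most $1+Cm/\lambda\le C\lambda$. This proves the required bound.

**Case 2: $\epsilon>M^{-1/6}$.** Put $c_2=\min(c_1/20,1)$, $\tau=c_2N\epsilon^3$, and $a=4/(c_2\epsilon)$. Apply Lemma 3 to $b_1$ with $m=n\lceil e^{2a}\rceil$. There are at most $e^{Cn/\epsilon}$ boxes, and each $R=O_u\setminus O_l$ has $b_1(R)\le e^{-2a}$. Since $N\hat b_1(R)$ is binomial and $e^{-a}\le\epsilon^2$,
$$\mathbb P(N\hat b_1(R)>\tau)\le\exp(-a\tau+Ne^{-a})\le e^{-3\lambda^2}.$$
For $y\in[l,u]$, inequality (7) gives
$$S(O_u)-N\hat b_1(R)\le S(O_y)\le S(O_l)+N\hat b_1(R).$$
Since $4\epsilon/5\le\theta\le4\epsilon$, we have $c_1N\theta^4-\theta\tau\ge c_2N\epsilon^4$. Thus (8) gives, for $B=O_l$ and for $B=O_u^c$,
$$\mathbb P(S(B)>b-\tau)\le\exp(-2\lambda^2/v+4nL-c_2N\epsilon^4).$$
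Summing over the boxes,
$$\mathbb P(D_N>\epsilon)\le3\exp\big(n[CM^{1/6}+4L-c_2M^{1/3}]\big)e^{-2\lambda^2/v}.$$
The square bracket is negative when $M_0$ is large. ∎

#### 6) Proof of Theorem 2

No null hypothesis is assumed here. Call $\zeta$ a *standard deviation variable* if it is zero or has the form $\sqrt m\|\hat F-F\|$ for an i.i.d. sample of some size $m$ from some law $F$ on $\mathbb R^n$. Every such variable satisfies
$$\mathbb P(\psi(\zeta)>y)\le a_0e^{-2y}\qquad(y\ge0) \tag{20}$$
in each of the following two cases:

- $n=1$, $\psi(z)=z^2$, and $a_0=2$. This is Massart's inequality [6].
- $\psi(z)=(z-K\sqrt n)_+^2$ and $a_0=1$. This follows from (2) and the bounded differences inequality.

By the triangle inequality,
$$E_N\le\|\hat b_1-b_1\|+\Big\|\frac1N\sum_iF_{T^i}-b_2\Big\|+\frac1N\sum_i\|\hat F_{T^i}-F_{T^i}\|.$$
Write the first two terms as $\zeta_1/\sqrt N$ and $\zeta_2/\sqrt N$. Then $\zeta_1$ is a standard deviation variable. Drawing one point from each $F_{T^i}$ produces an i.i.d. sample from $b_2$. Hence $\zeta_2$ is at most the conditional expectation, given $\mathbf T$, of a standard deviation variable.

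For the last term, fix $i$ and condition only on $T^i=t$ and on the set $\{j\ne i:T^j\ge t\}$. The $r_t-1$ states $X^j_{t-1}$ indexed by this set are i.i.d. with law $F_t$. Let $\chi_i$ be their standard deviation variable, with $\chi_i=0$ if $r_t=1$. By Cauchy–Schwarz,
$$\|\hat F_t-F_t\|\le\frac{1+\sqrt{r_t-1}\,\chi_i}{r_t}\le\sqrt{\frac{1+\chi_i^2}{r_t}}.$$
Put $w_i=1/(2\sqrt{Nr_{T^i}})$. This weight is determined by the conditioning for index $i$, and $\sum_iw_i\le1$ by (4). We have
$$\Xi:=\frac{\sqrt NE_N}4\le\frac{\zeta_1+\zeta_2}4+\frac12\sum_iw_i\sqrt{1+\chi_i^2}.$$

Let $\Psi=\frac14\psi(\zeta_1)+\frac14\psi(\zeta_2)+\frac12\sum_iw_i\psi(\chi_i)$. For $a\ge0$, convexity bounds $(\Psi-a)_+$ by the same weighted sum with $\psi$ replaced by $(\psi-a)_+$. Apply (20) to each term, using conditional Jensen's inequality for $\zeta_2$ and the conditioning above for each $\chi_i$. This gives
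$$\mathbb E(\Psi-a)_+\le\tfrac12a_0e^{-2a}.$$
Taking $a=y-1/2$ yields $\mathbb P(\Psi>y)\le a_0e^{1-2y}$. This bound is trivial for $y<1/2$.

For the first choice of $\psi$, convexity gives $\Xi^2\le\Psi+1/2$. Thus $\mathbb P(E_N>\epsilon)\le2e^2e^{-N\epsilon^2/8}$, and $2e^2<15$. For the second choice, convexity and $\sqrt{1+\chi_i^2}\le1+\chi_i$ give $(\Xi-\frac12-K\sqrt n)_+^2\le\Psi$, which proves part 2. ∎

### C. Results

**Proof of Proposition 2.** In both constructions the $A_t$ are i.i.d. Bernoulli$(p)$. Since $p=N^{-3}$, the times $T^i$ are distinct and exceed $1$ with probability tending to one. We condition on such times.

*Part 1.* Let $X_0$ be uniform on $\{0,1\}$. Let $A_1,W_0,W_1,\dots$ be i.i.d. Bernoulli$(p)$ and independent of $X_0$. Set
$$X_{t+1}=X_t+W_t\pmod 2,\qquad A_{t+2}=W_t\qquad(t\ge0).$$
Each $X_t$ is uniform and independent of the whole event sequence. Hence $H_0$ and the time-invariance assumptions hold.

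On $\{T=t\}$ with $t\ge2$, we have $X_0=\dots=X_{t-2}\ne X_{t-1}$. Center the indicators at $1/2$, which does not change the statistic, and label each trajectory by $m=r_{T^i}$. Then
$$N(\hat b_1-\hat b_2)(0)=\frac12\sum_{m=1}^N\varepsilon_ma_m,\qquad a_m=1-\frac1m+\sum_{j=m+1}^N\frac1j,$$
where the $\varepsilon_m$ are independent uniform signs. We have $\max_ma_m\le1+\log N$ and
$$\frac1N\sum_ma_m^2\to\int_0^1\Big(1+\log\frac1z\Big)^2dz=5.$$
Since $D_N=|(\hat b_1-\hat b_2)(0)|$, Lindeberg's theorem proves the claim.

*Part 2.* Let the states be i.i.d. with the uniform law $F$ on $[0,1]^n$, independently of the events. Then $\hat b_1$ is the empirical law of $N$ independent uniform points. Also, $\hat b_2$ is the average of the empirical laws of independent samples of sizes $1,\dots,N$.

Let $\Sigma_j(x)$ be the sum of $\mathbf 1\{X\preceq x\}-F(x)$ over the $j(j+1)/2$ points in the samples of sizes at most $j$. Summation by parts gives
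$$N(\hat b_2-F)=\sum_{j<N}\frac{\Sigma_j}{j(j+1)}+\frac{\Sigma_N}N.$$
By (2), $\mathbb E\|\Sigma_j\|\le K\sqrt n\,j$. Hence $\sqrt N\,\mathbb E\|\hat b_2-F\|\le K\sqrt n(1+\log N)/\sqrt N\to0$.

By Donsker's theorem, $\sqrt ND_N$ converges in law to $\|\mathbb B\|$, where $\mathbb B$ is the pinned Brownian sheet on $[0,1]^n$. Adler and Brown [7] show that $\mathbb P(\sup_x\mathbb B(x)>\lambda)\ge c_n\lambda^{2(n-1)}e^{-2\lambda^2}$ for large $\lambda$. The portmanteau theorem completes the proof. ∎

**Proof of Theorem 3.** Let the states be i.i.d. with a law $\mu$ chosen below. Under the null law $\mathbb P_0$, the events are i.i.d. Bernoulli$(p)$ and independent of the states.

Put $\rho=4\delta\le1/2$. For a $\{-1,1\}$-valued function $g$ with $\int g\,d\mu=0$, define an alternative as follows. Up to the first event, $A_t=1$ with conditional probability $p(1+\rho g(X_{t-1}))$. Afterwards, events are generated as under $\mathbb P_0$. Then $\mathbb P(A_t=1)=p$, the time-invariance assumptions hold, $b_2=\mu$, and $db_1=(1+\rho g)\,d\mu$.

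The likelihood ratio of one entire trajectory is
$$\mathcal L_g=(1+\rho g(X_{T-1}))\prod_{s<T}\Big(1-\frac{p\rho}{1-p}g(X_{s-1})\Big).$$
Suppose $y=\rho^2\int gg'\,d\mu$ is nonnegative. Since $y\le1/4$, summing a geometric series gives
$$\mathbb E_0[\mathcal L_g\mathcal L_{g'}]=\frac{1+y}{1-py/(1-p)}\le\frac{1+y}{1-y}\le e^{3y}. \tag{21}$$
Let $\bar{\mathcal L}$ be the likelihood ratio of the dataset under any mixture of such alternatives with gap at least $\delta$. Applying Cauchy–Schwarz to the rejection probability gives
$$\mathbb E_0\bar{\mathcal L}^2\ge\frac{(1-\alpha)^2}\alpha\ge\frac9{16\alpha}. \tag{22}$$

*Dependence on $\alpha$.* Let the first coordinate be uniform on $\{0,1\}$, let the others be zero, and take $g(x)=1-2x_1$. The gap is $\rho/2\ge\delta$. By (21) and (22),
$$3N\rho^2\ge\log\frac9{16\alpha}\ge\frac12\log\frac1\alpha.$$
This also proves the theorem for $n\le3$.

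*Dependence on $n$.* Let $k=\lfloor n/4\rfloor\ge1$. Take two disjoint blocks of $2k$ coordinates, each indexed by $\{1,\dots,k\}\times\{-1,1\}$. Under $\mu$, choose one coordinate $(i,s)$ from the first block and one coordinate $(j,s')$ from the second, independently and uniformly. Set these two coordinates to $1$ and all others to $0$. For $\sigma\in\{-1,1\}^k$, let $g_\sigma=s\sigma_is'\sigma_j$.

Let $x$ equal $1$ at the coordinates $(i,\sigma_i)$ of both blocks, and $0$ elsewhere. Then $\mu(O_x)=1/4$, and $g_\sigma=1$ on the part of the support lying in $O_x$. The gap is therefore at least $\rho/4=\delta$. Moreover,
$$\int g_\sigma g_{\sigma'}\,d\mu=\Big(\frac1k\sum_i\sigma_i\sigma_i'\Big)^2.$$

Mix uniformly over $\sigma$. For independent uniform signs $\varepsilon_i$ and $0\le a<1/2$, we have $\mathbb E\exp(a(\sum_{i\le k}\varepsilon_i)^2/k)\le(1-2a)^{-1/2}$. If $N\rho^2\le k/12$, this bound and (21) give $\mathbb E_0\bar{\mathcal L}^2\le\sqrt2$, contradicting (22). Hence $N>k/(192\delta^2)$. Combining the two lower bounds proves the theorem. ∎
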